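\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wsp}{\textnormal{WSP}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\problem}[3]{%
  \begin{center}\fbox{\begin{tabular}{@{}rp{0.8\textwidth}@{}}
  \multicolumn{2}{@{}l}{\textsc{#1}}\\
  \emph{Input:} & #2\\
  \emph{Output:} & #3
  \end{tabular}}\end{center}}

\title{On the Complexity of the Workflow Satisfiability Problem\\ with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The workflow satisfiability problem asks whether $k$ steps can be allocated to authorized members of a set of $n$ users so that $c$ given constraints hold.
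Crampton, Gutin and Yeo solved it in time $\Ot(2^k(c+n^2))$ for regular constraints with polynomial-time eligibility tests.
Under the same hypotheses we obtain the bound $\Ot(2^kc+n)$, in which the number of users no longer multiplies the exponential term.
Up to polylogarithmic factors, this is optimal for deterministic algorithms that see the constraints only through an eligibility oracle.
For counting constraints and the usual regular entailment constraints the bound improves to $\Ot(2^k+c+n)$.
For regular constraints on the levels of an organizational hierarchy with $b<n$ units, we replace the earlier bound $\Ot(3^kn(c+n))$ by $\Ot(2^k(b+c)+n)$.
Finally, we go below $2^k$ for sparse specifications.
Using a recent algorithm of Gaspers for constraint satisfaction, we show that user-independent constraints of bounded arity, regular or not, can be handled in time $2^{\eps c}$ times a polynomial in the input size, for every $\eps>0$.
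The degree of the polynomial depends on $\eps$ and on the arity.
When $c=O(k)$, the base $2$ can thus be replaced by any constant greater than $1$, for arbitrary users and authorizations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Organizations often leave it to software to hand out the steps of a business process to members of staff.
Not every allocation is acceptable.
When an expense claim is processed, for instance, only a manager may approve it, the approver must differ from the claimant, and the payment may have to be released by one of the two clerks who checked the receipts.
The first of these rules is an \emph{authorization} and the other two are \emph{constraints}.
The \textsc{Workflow Satisfiability Problem} (\wsp) is to find an allocation that obeys all such rules.

Let $k$, $n$ and $c$ be the numbers of steps, users and constraints.
The problem is NP-hard, but a process usually has far fewer steps than the organization has users, and Wang and Li~\cite{WL} therefore proposed $k$ as a parameter.
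Crampton, Gutin and Yeo~\cite{CGY} identified the class of \emph{regular} constraints, which can be checked by looking at the steps of each user separately.
Their main theorem solves \wsp\ for regular constraints with polynomial-time eligibility tests in time $\Ot(2^k(c+n^2))$, where $\Ot$ hides polylogarithmic factors.
They also obtained the bound $\Ot(3^kn(c+n))$ for constraints that refer to an organizational hierarchy.

Two features of this theorem invite improvement.
First, its exponential term is multiplied by a power of $n$, the quantity that is expected to be large.
Fast subset convolution~\cite{BHKK07} readily turns $n^2$ into $n$, but it still spends $2^k$ operations on each user.
Second, the evidence that the term $2^k$ is necessary~\cite{CGY,GW} rests on the Exponential Time Hypothesis and its strong form, which recent preprints refute~\cite{Ant,OAI,Gas}.
Applied directly, however, the new algorithms are subexponential only when there are very few users, because it takes $\log n$ bits to name the user of a step.

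We make four contributions, and all our algorithms are deterministic.
\begin{enumerate}
\item Under the hypotheses of the main theorem of~\cite{CGY}, we solve \wsp, and count the valid plans, in time $\Ot(2^kc+n)$ (Theorem~\ref{thm:main}).
We also prove that $\Omega(2^kc+n)$ queries are needed by any deterministic algorithm that sees the constraints only through an eligibility oracle (Theorem~\ref{thm:lower}).
\item For the counting and entailment constraints shown to be regular in~\cite{CGY}, we obtain the bound $\Ot(2^k+c+n)$ (Theorem~\ref{thm:standard}).
\item For regular constraints on the levels of a hierarchy with $b$ units, again with polynomial-time tests, we obtain the bound $\Ot(2^k(b+c)+n)$ (Theorem~\ref{thm:hier}).
\item For user-independent constraints on at most $r$ steps each, we obtain the bound $2^{\eps c}(k+n+c)^{O(1)}$ for all fixed $r$ and $\eps>0$, with an exponent $O(1)$ that depends on both (Theorem~\ref{thm:sparse}).
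For $c=O(k)$ this replaces $2^k$ by $2^{\eps k}$.
The proof uses a theorem from a preprint of Gaspers~\cite{Gas}; the first three contributions do not.
\end{enumerate}
We do not lower the base $2$ for specifications with arbitrarily many constraints of bounded arity, which include graph coloring.

Section~\ref{sec:wsp} contains the definitions.
Sections~\ref{sec:regular} and~\ref{sec:hier} deal with regular constraints and with hierarchies, and Section~\ref{sec:sparse} deals with sparse specifications.
Section~\ref{sec:conclusion} compares the results with earlier work and lists open questions.
The lower bound is proved in the appendix.

\section{The Workflow Satisfiability Problem}\label{sec:wsp}

Our terminology follows~\cite{CGY}.
Let $S$ be a set of $k$ steps and $U$ a set of $n$ users.
Each user $u$ is authorized for a set $A(u)\subseteq S$.
A \emph{plan} is a map $\pi:S\to U$, and its \emph{classes} are the nonempty sets $\pi^{-1}(u)$.
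It is \emph{authorized} if $\pi^{-1}(u)\subseteq A(u)$ for all $u$.
A \emph{constraint} is a condition on plans, and a plan is \emph{valid} if it is authorized and satisfies every constraint.
The order in which steps are executed has no bearing on validity, so we omit it.

\problem{Workflow Satisfiability Problem (WSP)}
{Steps $S$, users $U$, the sets $A(u)$, and a list $C$ of $c\ge1$ constraints.}
{A valid plan, or a report that there is none.}

We write $[z]$ for $\{1,\dots,z\}$ and $\mathbf 1[P]$ for the indicator of a statement $P$.
Logarithms of numbers are binary.
The notation $\Ot$ hides factors polynomial in $k$, $\log n$ and $\log c$.

\subsection{Regular and User-Independent Constraints}

\begin{definition}[\cite{CGY}]
A nonempty set $F\subseteq S$ is \emph{eligible} for a constraint $\gamma$ if it is a class of some plan that satisfies $\gamma$.
The constraint is \emph{regular} if it is satisfied by every plan all of whose classes are eligible for it.
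\end{definition}

A \emph{test} for $\gamma$ is a predicate on nonempty subsets of $S$ such that a plan satisfies $\gamma$ exactly when all its classes pass.
For a regular constraint, eligibility is a test.
Our algorithms work with any test.

A constraint $\gamma$ is \emph{user-independent} with \emph{scope} $S_\gamma\subseteq S$ if its satisfaction depends only on the partition of $S_\gamma$ induced by the classes of the plan~\cite{CCGGJ}.
Its \emph{arity} is $|S_\gamma|$.
When the arity is bounded, we take the constraint to be given as a list of accepted partitions.
Every regular constraint is user-independent.

\subsection{Constraint Types}\label{sec:types}

A \emph{counting constraint} $(t_1,t_2,T)$ demands that each class meet $T$ either not at all or in at least $t_1$ and at most $t_2$ steps.
For nonempty $S_1,S_2\subseteq S$, the \emph{entailment constraint} $(=,S_1,S_2)$ demands that $\pi(s_1)=\pi(s_2)$ for some $s_1\in S_1$ and $s_2\in S_2$.
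The constraint $(\ne,S_1,S_2)$ is defined in the same way, with $\pi(s_1)\ne\pi(s_2)$.

We call the following three kinds of constraint \emph{standard}.
They are the ones shown to be regular in~\cite{CGY}, and the tests are immediate from the definitions.
\begin{center}
\begin{tabular}{ll}
Constraint & The set $F$ fails the test if\\ \hline
$(t_1,t_2,T)$ & $|F\cap T|\notin\{0\}\cup\{t_1,\dots,t_2\}$\\
$(\ne,S_1,S_2)$ & $S_1\cup S_2\subseteq F$\\
$(=,\{s\},T)$ & $s\in F$ and $F\cap T=\emptyset$
\end{tabular}
\end{center}
A general constraint $(=,S_1,S_2)$ is user-independent but need not be regular.

\section{WSP with Regular Constraints}\label{sec:regular}

We first encode families of sets of steps as polynomials, so that plans are counted by a product with one factor per user.
We then show that the whole product costs little more than a few multiplications.

\subsection{Polynomials for Sets of Steps}

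Let $R=\mathbb Q[x_s:s\in S]/(x_s^2:s\in S)$ and write $x^F=\prod_{s\in F}x_s$.
We identify $P=\sum_{F\subseteq S}P(F)x^F\in R$ with its table of $2^k$ coefficients.
Since $x^Fx^G=0$ when $F$ and $G$ meet, multiplication in $R$ is subset convolution:
\[
(PQ)(F)=\sum_{G\subseteq F}P(G)\,Q(F\setminus G).
\]
We write $P\odot Q$ for the coefficientwise product.
For $X\subseteq S$, let $P|_X$ be the result of setting $x_s=0$ for all $s\notin X$.
The map $P\mapsto P|_X$ is a homomorphism of $\mathbb Q$-algebras.

Let $I$ be the ideal of polynomials with constant term zero.
As $I^{k+1}=0$, the usual power series terminate:
\[
\exp P=\sum_{j=0}^k\frac{P^j}{j!},\qquad
\ln(1+P)=\sum_{j=1}^k\frac{(-1)^{j-1}P^j}{j}\qquad(P\in I).
\]
They satisfy $\exp\ln(1+P)=1+P$ and $\exp(P+Q)=\exp P\,\exp Q$.

\subsection{Combining All Users at Once}

Our main result is the following.

\begin{theorem}\label{thm:main}
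Suppose that every constraint is regular and has a test that runs in time polynomial in $k$.
Then \wsp\ can be solved, and the valid plans counted, in time $\Ot(2^kc+n)$.
\end{theorem}

We need two known algorithms, the first of which is Yates's method, and one lemma.

\begin{theorem}[see~\cite{BHKK07}]\label{thm:tools}
\begin{enumerate}
\item[(a)] The $k$th Kronecker power of a $2\times2$ matrix over a commutative ring can be applied to a vector with $O(k2^k)$ ring operations, by treating one coordinate at a time.
\item[(b)] Two elements of $R$ with integer coefficients of at most $\beta$ bits can be multiplied in time $2^k(k+\beta)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:users}
Let $E\in R$ have constant term $1$ and coefficients in $\{0,1\}$.
Let $U'\subseteq U$, and let $a(F)$ be the number of users $u\in U'$ with $F\subseteq A(u)$.
Then
\begin{equation}\label{eq:main}
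\prod_{u\in U'}E|_{A(u)}=\exp(a\odot\ln E),
\end{equation}
and this polynomial can be computed from $E$ in time $\Ot(2^k+|U'|)$.
\end{lemma}

\begin{proof}
Restriction is a homomorphism and $\ln E$ is a polynomial in $E$, so $\ln(E|_X)=(\ln E)|_X$.
Hence
\[
\prod_{u\in U'}E|_{A(u)}=\exp\Bigl(\sum_{u\in U'}(\ln E)|_{A(u)}\Bigr).
\]
The term of $\ln E$ indexed by $F$ survives in exactly $a(F)$ of the summands.
This proves~\eqref{eq:main}.

In one pass over $U'$ we count, for every $X\subseteq S$, the users with $A(u)=X$.
The value $a(F)$ is the sum of these counts over all $X\supseteq F$.
We obtain all such sums from Theorem~\ref{thm:tools}(a) with the matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$.

It then suffices to compute the first $k$ powers of $E-1$, followed by the first $k$ powers of $k!\,(a\odot\ln E)$.
Both polynomials have integer coefficients.
If an element of $R$ has coefficients of absolute value at most $M$, where $M\ge1$, then those of its first $k$ powers have absolute value at most $(kM)^k$.
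So all numbers have length polynomial in $k$ and $\log n$, and Theorem~\ref{thm:tools}(b) gives the stated bound.
\end{proof}

For example, take two steps $s,t$ that must go to different users.
Then $E=1+x_s+x_t$ and $\ln E=x_s+x_t-x_sx_t$.
The coefficient of $x_sx_t$ in~\eqref{eq:main} is $a(\{s\})a(\{t\})-a(\{s,t\})$, which is the number of valid plans.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $E(F)=1$ if $F$ is empty or passes the test of every constraint, and $E(F)=0$ otherwise.
This table is computed in time $\Ot(2^kc)$.

The coefficient of $x^S$ in $\prod_{u\in U}E|_{A(u)}$ counts the families $(F_u)_{u\in U}$ of pairwise disjoint sets with union $S$ such that $F_u\subseteq A(u)$ and $E(F_u)=1$ for all $u$.
Setting $F_u=\pi^{-1}(u)$ gives a bijection between valid plans and these families.
By Lemma~\ref{lem:users}, the valid plans can be counted in further time $\Ot(2^k+n)$.

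If the count is positive, we find a plan by treating the steps in turn.
While the current step has more than one authorized user, split these users into two halves and retain a half for which the count stays positive.
After $O(k\log n)$ counts, all using the same $E$, every step has exactly one authorized user.
These users form a valid plan.
\end{proof}

The bound cannot be improved by an algorithm that, like ours and that of~\cite{CGY}, is deterministic and works with arbitrary eligibility oracles.

\begin{theorem}\label{thm:lower}
Consider a deterministic algorithm that decides \wsp\ for arbitrary regular constraints.
Suppose that it accesses the instance only by reading sets $A(u)$ and by asking whether a given set is eligible for a given constraint.
For all $k\ge2$, $c\ge1$ and $n\ge3$, it makes $\Omega(2^kc+n)$ queries on some instance with these parameters.
\end{theorem}

We prove this in the appendix.

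\subsection{Standard Constraints}

For standard constraints we can look inside the tests and evaluate all of them together.
The method is a form of the intersection transform of Bj\"orklund et al.~\cite{BHKK08}.

\begin{theorem}\label{thm:standard}
If all constraints are standard, then \wsp\ can be solved, and the valid plans counted, in time $\Ot(2^k+c+n)$.
\end{theorem}

\begin{proof}
Let $f(F)$ be the number of constraints whose test fails on $F$.
By the proof of Theorem~\ref{thm:main}, it is enough to tabulate $f$ in time $\Ot(2^k+c)$.

Each failure condition in Section~\ref{sec:types} is a signed sum of at most $k+1$ indicators of the form $\mathbf 1[|F\cap T|=j]$.
This is clear for the first two kinds, and for the third the sum is
\[
\mathbf 1[|F\cap T|=0]-\mathbf 1[|F\cap(T\cup\{s\})|=0].
\]
One pass over $C$ therefore yields integers $w_j(T)$ with
\[
f(F)=\sum_{j=0}^k\ \sum_{T\subseteq S}w_j(T)\,\mathbf 1[|F\cap T|=j].
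\]
The inner sum is the coefficient of $y^j$ in $\sum_Tw_j(T)y^{|F\cap T|}$.
For each $j$, Theorem~\ref{thm:tools}(a) with the matrix $\left(\begin{smallmatrix}1&1\\1&y\end{smallmatrix}\right)$ computes these polynomials for all $F$.
Every polynomial in the computation has degree at most $k$ and coefficients of $O(k+\log c)$ bits.
\end{proof}

\section{Organizational Hierarchies}\label{sec:hier}

We next allow constraints that refer to teams, departments and so on.
Let $n\ge2$.
A \emph{hierarchy} is a sequence $U^{(1)},\dots,U^{(\ell)}$ of partitions of $U$, called \emph{levels}, each strictly refining the next.
The first level consists of singletons and the last is $\{U\}$.
These are the canonical hierarchies of~\cite{CGY}.

A \emph{unit} is a set of at least two users that is a block of some level.
Let $b$ be the number of units.
Every block $V$ occurs on an interval of levels, from $\alpha(V)$ to $\beta(V)$, say.
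The \emph{children} of a unit $V$ are the blocks of level $\alpha(V)-1$ contained in $V$.
There are at least two of them, and each child $W$ has $\beta(W)=\alpha(V)-1$.
The distinct blocks thus form a tree whose leaves are the users, and we assume that the hierarchy is given as this tree together with the intervals.
Note that $b\le n-1$.
Also $\ell\le b+1$, since every level after the first contains a new unit.

\begin{definition}
A \emph{regular constraint on level $i$} is given by a test.
A plan $\pi$ satisfies it if every nonempty set $\pi^{-1}(V)$ with $V\in U^{(i)}$ passes the test.
It is \emph{standard} if its test is one of those in Section~\ref{sec:types}.
\end{definition}

The standard constraints include the constraints $(\sim_i,s,T)$ and $(\not\sim_i,S_1,S_2)$ of~\cite{CGY}, where $\sim_i$ means lying in the same block of level $i$.

\begin{theorem}\label{thm:hier}
Suppose that every constraint is a regular constraint on some level of a hierarchy with $b$ units, with a test that runs in time polynomial in $k$.
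Then \wsp\ can be solved, and the valid plans counted, in time $\Ot(2^k(b+c)+n)$.
If all constraints are standard, the time is $\Ot(2^kb+c+n)$.
\end{theorem}

\begin{proof}
For each level and each nonempty $F$, count the tests on that level which $F$ fails.
This takes time $\Ot(2^k(\ell+c))$ in general.
For standard constraints it takes time $\Ot(2^k\ell+c)$, by the proof of Theorem~\ref{thm:standard}.
Put $E_{i,j}(F)=1$ if $F$ is empty or passes all tests on levels $i,\dots,j$, and $E_{i,j}(F)=0$ otherwise.
After taking prefix sums of the counts over the levels, we can produce any $E_{i,j}$ in time $\Ot(2^k)$.

For a block $V$, let $N_V(F)$ be the number of authorized maps $F\to V$ with the following property: for every $i\le\beta(V)$, the preimage of each level-$i$ block inside $V$ is empty or passes all tests on level $i$.
The number of valid plans is $N_U(S)$.

For a leaf we have $N_{\{u\}}=E_{1,\beta(\{u\})}|_{A(u)}$.
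A map into a unit $V$ amounts to a family of maps, with disjoint domains, into the children of $V$.
The conditions on levels below $\alpha(V)$ concern these maps separately, and the remaining conditions concern only the union of their domains.
Therefore
\[
N_V=E_{\alpha(V),\beta(V)}\odot\prod_{W\text{ a child of }V}N_W .
\]
For each child that is a leaf, the factor is a restriction of the same polynomial $E_{1,\alpha(V)-1}$.
So one application of Lemma~\ref{lem:users} multiplies all these factors.
Every other child costs one multiplication in $R$, with coefficients at most $n^k$.

Each block has at most one parent, so evaluating the tree from the leaves upwards takes time $\Ot(2^kb+n)$.
A plan is recovered as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Sparse Specifications}\label{sec:sparse}

We now return to workflows without a hierarchy and suppose that each constraint involves a bounded number of steps.
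Regularity is not needed in this section.

\begin{theorem}\label{thm:sparse}
Fix an integer $r\ge1$ and a real $\eps>0$.
Then \wsp\ with user-independent constraints of arity at most $r$ can be solved in time $2^{\eps c}(k+n+c)^{O(1)}$, where the exponent $O(1)$ depends on $r$ and $\eps$.
\end{theorem}

The proof reduces \wsp\ to an assignment problem on a graph of bounded degree, and reduces that problem to constraint satisfaction.
We state the result on constraint satisfaction first.

A \emph{system} consists of variables with finite domains and of \emph{checks}.
Each check is a table saying which joint values of certain variables are allowed.
The \emph{width} of a variable is the logarithm of the size of its domain, and the width of a check is the sum of the widths of its variables.

\begin{theorem}[{Gaspers~\cite[Theorem 27]{Gas}}]\label{thm:csp}
Let $B,L\ge1$.
Suppose that the checks of a system have width at most $B$ each and at most $L$ in total.
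Then satisfiability can be decided deterministically in time $2^{O(L/\sqrt{\log(2+L/B)})}$ times a polynomial in the size of the system.
\end{theorem}

Gaspers computes the partition function over any commutative ring.
The form above follows by counting solutions modulo a sufficiently large power of two, and by noting that the exponent is increasing in both $L$ and $B$.

If we use one variable with domain $U$ for each step, Theorem~\ref{thm:csp} gives an exponent of order $c\log n/\sqrt{\log c}$.
This is superlinear in $c$ as soon as $n\ge c$.
We must therefore verify that steps have the same user without writing that user down at each of them.

\subsection{Assigning Users to Clusters}

Fix integers $\Delta\ge2$ and $\sigma\ge1$.
We call the elements of $[\sigma]$ \emph{states}.

\problem{Cluster Assignment}
{A graph $H$ with $m$ vertices and maximum degree at most $\Delta$; a list $\Lambda(v,\xi)\subseteq U$ for each vertex $v$ and state $\xi$; and, for each edge, a table that declares the edge \emph{forbidden}, \emph{tied} or \emph{free} according to the states of its ends.}
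{Whether each vertex $v$ can be given a state $\xi(v)$ and a user $\pi(v)\in\Lambda(v,\xi(v))$ so that no edge is forbidden and the ends of every tied edge have the same user.}

Once states are chosen, the components of the spanning subgraph of tied edges are called \emph{clusters}.
A choice of states with no forbidden edge extends to a solution exactly when, in each cluster, the lists have a common user.

The next lemma solves the problem when we know a few candidates for the users of the big clusters.
Each remaining cluster will be shown in full to a single check, which can look for a common user by itself.
To compare that copy of the cluster with the actual states, we write it as a walk and halve the walk repeatedly.
Each round of halving costs only $O(m)$ width, because a walk in a graph of bounded degree is cheap to describe.

\begin{lemma}\label{lem:short}
There is a constant $\kappa$, depending only on $\Delta$ and $\sigma$, with the following property.
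Fix integers $h\ge1$ and $q$ with $2\le q\le z$, where $z=2^{2^h}$.
Suppose we are given an instance of \textsc{Cluster Assignment} with $m\ge z$ and, for every vertex $v$, a set $Q_v$ of at most $q$ users.
There is an algorithm with running time
\[
2^{\kappa m(h+\log q)2^{-h/2}}(m+n)^{O(1)}
\]
that rejects if the instance has no solution, and accepts if it has a solution in which $\pi(v)\in Q_v$ for every vertex $v$ whose cluster has more than $m/z$ vertices.
The polynomial may depend on $h$.
\end{lemma}

\begin{proof}
A \emph{record} for a vertex $v$ is a triple $(v,\xi,T)$, where $\xi$ is a state and $T$ is a set of neighbors of $v$.
We intend $T$ to list the tied neighbors.
Call a set $K$ of records \emph{good} if the vertices having a record in $K$ can be given users $\tau(v)$ such that, for every $(v,\xi,T)\in K$,
\begin{itemize}
\item $\tau(v)\in\Lambda(v,\xi)$, and
\item every $v'\in T$ has a record in $K$ and satisfies $\tau(v')=\tau(v)$.
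\end{itemize}
Goodness can be tested in polynomial time by merging the vertices that must share a user and intersecting their lists.

For $0\le j\le h$, a \emph{$j$-walk} is a sequence of $2^j$ records whose consecutive vertices are adjacent in $H$.
A $0$-walk is just a record.
For $j\ge1$, a $j$-walk has a first and a second \emph{half}, both of which are $(j-1)$-walks.
Put $d=\Delta\sigma2^\Delta$.
At most $d^{2^j}$ $j$-walks have a prescribed vertex in a prescribed position.

Split the vertices of $H$ arbitrarily into $z$ \emph{zones}, each of size at most $2m/z$.
The \emph{home} of a walk is the zone of its first vertex.

\medskip\noindent\emph{Variables.}
We use variables of three kinds.
\begin{itemize}
\item For each vertex $v$, one variable holds a record $(v,\xi(v),T_v)$ and a label $\lambda_v\in(Q_v\cap\Lambda(v,\xi(v)))\cup\{\bot\}$.
\item For $1\le j\le h$ and $p,p'\in[z]$, the variable $X^j_{p,p'}$ holds a set of $j$-walks whose first half has home $p$ and whose second half has home $p'$.
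\item For $p,p'\in[z]$, the variable $Y_{p,p'}$ holds a set of $h$-walks with home $p'$.
\end{itemize}
Thus we have $h+1$ arrays of size $z\times z$.
We say that $X^j$ has \emph{height} $j$ and that $Y$ has height $h$.

We prescribe the cardinality of every array entry, and the domain of the entry consists only of the sets with that cardinality.
A prescription is \emph{admissible} if these domains are nonempty and, in each array of height $j$,
\begin{equation}\label{eq:adm}
\begin{gathered}
\text{the cardinalities sum to at most }4m/2^j\text{ in total,}\\
\text{and to at most }4\Delta m/z\text{ in each row and in each column.}
\end{gathered}
\end{equation}
There are at most $(4m+1)^{(h+1)z^2}$ admissible prescriptions, which is polynomially many.
The algorithm builds one system for each, and accepts if any of them is satisfiable.

\medskip\noindent\emph{Checks.}
Let $W_0$ be the set of records held by the vertices with label $\bot$.
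For $j\ge1$, let $W_j$ be the union of all entries of $X^j$.
Let \emph{bin} $p$ be the union of the entries in row $p$ of $Y$.
We impose four conditions.
\begin{enumerate}
\item[(i)] No edge $vv'$ is forbidden.
Each of $v'\in T_v$ and $v\in T_{v'}$ holds exactly when the edge is tied, and in that case $\lambda_v=\lambda_{v'}$.
\item[(ii)] For $0\le j<h$, both halves of every walk in $W_{j+1}$ belong to $W_j$.
For every other walk in $W_j$, the records on the walk form a good set.
\item[(iii)] $W_h$ is the union of the bins.
\item[(iv)] For each bin, the records that occur on its walks form a good set.
\end{enumerate}
Condition (i) is imposed by one check per edge, and (iv) by one check per row of $Y$.
For (ii) and (iii) we treat the walks with each home $p$ separately.
The check for (ii) with parameters $j$ and $p$ reads row $p$ and column $p$ of $X^{j+1}$.
It also reads row $p$ of $X^j$ or, if $j=0$, the variables of the vertices in zone $p$.
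The check for (iii) reads row $p$ of $X^h$ and column $p$ of $Y$.

\medskip\noindent\emph{A satisfiable system gives a solution.}
By (i), no edge is forbidden and labels are constant on clusters.
A cluster whose label is a user can be assigned that user.

Now let $\lambda_v=\bot$, so that the record of $v$ is in $W_0$.
Starting from this $0$-walk, pass from a walk in $W_j$ to a walk in $W_{j+1}$ of which it is a half, for as long as this is possible.
If we stop before $W_h$, then (ii) provides a good set $K$ that contains the record of $v$.
If we reach $W_h$, then (iii) and (iv) provide one.

In both cases $K$ consists of records on walks from $W_0,\dots,W_h$.
The first part of (ii), applied repeatedly, shows that $K\subseteq W_0$.
So every record in $K$ is the one held by its vertex, and by (i) it lists the tied neighbors correctly.
Since $K$ is good, it contains the records of the whole cluster of $v$, and $\tau$ is constant on that cluster.
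Hence the lists of the cluster have a common user.

\medskip\noindent\emph{A solution as in the statement gives a satisfiable system.}
Give each vertex its true record.
Call a cluster \emph{small} if it has at most $m/z$ vertices.
Put $\lambda_v=\bot$ in small clusters and $\lambda_v=\pi(v)$ elsewhere.
Then (i) holds.

For each small cluster $D$ we form a walk of true records that visits precisely the vertices of $D$.
If $|D|=1$, the walk is a single record.
Otherwise, a tour around a spanning tree of $D$ gives a cyclic sequence of $2(|D|-1)$ vertices, in which each vertex occurs at most $\Delta$ times.
Write it out once, and continue cyclically until the length is a power of two.
In both cases the walk has length $2^{j_D}<4|D|$ for some $j_D$, and each vertex occurs at most $2\Delta$ times.

For every $j\le\min(j_D,h)$, cut the walk into consecutive pieces of length $2^j$ and place them in $W_j$.
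For $j=0$ this agrees with the definition of $W_0$, and for $j\ge1$ it determines $X^j$.
When $j<h$, each piece is either a half of a piece in $W_{j+1}$ or the entire walk of $D$.
The true records of a cluster form a good set, so (ii) holds.

Assign the small clusters with $j_D\ge h$ to the $z$ bins one at a time, always choosing a bin that has received the fewest vertices.
No bin receives more than $2m/z$ vertices.
Place the pieces of length $2^h$ of each such cluster in its bin.
This determines $Y$, and (iii) and (iv) hold.

It remains to verify~\eqref{eq:adm}.
The walks have total length at most $4m$, which gives the bound on each total.
The vertices of one zone occupy at most $2\Delta\cdot2m/z$ positions in the walks.
This bounds the rows and columns of each $X^j$ and the columns of $Y$.
A row of $Y$ contains at most $4(2m/z)/2^h\le4m/z$ pieces.

\medskip\noindent\emph{Running time.}
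In the estimates of width, hidden constants depend only on $\Delta$ and $\sigma$.
For $\theta\ge1$ we have $\binom Nx\theta^{-x}\le(1+1/\theta)^N$, and hence
\begin{equation}\label{eq:binom}
\log\binom Nx\le x\log\theta+2N/\theta .
\end{equation}
We apply this to each entry of an array of height $j$, taking $x$ to be the prescribed cardinality, $N$ the number of walks that the entry may contain, and $\theta=(2d)^{2^j}$.

Along any row or column, the values of $N$ sum to at most $2m\theta/z$.
Indeed, for a row or column of $X^j$ the sum is at most $(2m/z)d^{2^j}$.
For a row or column of $Y$ it is at most $2md^{2^h}$, and in this case $\theta=zd^{2^h}$.
By~\eqref{eq:adm} and~\eqref{eq:binom}, a row or column has width at most
\[
(4\Delta m/z)\,2^j\log(2d)+4m/z=O(2^hm/z),
\]
and a whole array has width at most $4m\log(2d)+4m=O(m)$.
The variable of a vertex has width $O(\log q)$, and $\log q\le2^h$.

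Every array entry occurs in at most three checks, and the variable of a vertex occurs in at most $\Delta+1$.
So, for a suitable constant $\kappa_0$, Theorem~\ref{thm:csp} applies with
\[
L=\kappa_0m(h+\log q),\qquad B=\kappa_02^hm/z .
\]
Since $2^h\le\sqrt z$, we have $\log(L/B)\ge2^{h-1}$ and $B\le\kappa_0m2^{-h}$.
The tables can be written in time $2^B(m+n)^{O(1)}$.
Solving the system then takes time $2^{O(B+L2^{-h/2})}(m+n)^{O(1)}$, as required.
\end{proof}

Lemma~\ref{lem:short} is useful only when $z$ is much larger than $q$, whereas nearly $z$ clusters may have more than $m/z$ vertices.
We overcome this by finding a range of cluster sizes that accounts for few vertices.

\begin{lemma}\label{lem:cluster}
For fixed $\Delta$, $\sigma$ and $\eps>0$, \textsc{Cluster Assignment} can be solved in time $2^{\eps m}(m+n)^{O(1)}$.
\end{lemma}

\begin{proof}
Choose an integer $t\ge1$ with $\Delta^{2/t}\le2^{\eps/2}$, and put $q_0=2$.
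For $i=0,\dots,t-1$, choose $h_i$ so large that
\[
q_{i+1}:=2^{2^{h_i}}>q_i\qquad\text{and}\qquad\kappa(h_i+\log q_i)2^{-h_i/2}\le\eps/2 .
\]
All these numbers are constants.
If $m<q_t$, exhaustive search takes polynomial time, so assume that $m\ge q_t$.

For each $i<t$, the algorithm tries every choice of
\begin{itemize}
\item a set $Q$ of fewer than $q_i$ users, and
\item fewer than $q_{i+1}$ disjoint connected vertex sets of $H$, of total size at most $m/t$, with one user attached to each set.
\end{itemize}
Let $Q_v$ consist of $Q$ and, if $v$ lies in a chosen set, the user attached to that set.
The algorithm runs Lemma~\ref{lem:short} with $q=q_i$ and $h=h_i$, and accepts if any run accepts.
It therefore accepts only if there is a solution.

Conversely, fix a solution.
The $t$ intervals $(m/q_{i+1},\,m/q_i]$ are disjoint.
So for some $i$, the clusters whose size lies in the $i$th interval contain at most $m/t$ vertices altogether.
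There are fewer than $q_{i+1}$ of these clusters, and we choose them together with their users.
Fewer than $q_i$ clusters have more than $m/q_i$ vertices, and we let $Q$ be the set of their users.
Then $\pi(v)\in Q_v$ whenever the cluster of $v$ has more than $m/q_{i+1}$ vertices, so this run accepts.

A connected set of size $s$ is determined by $s$, a starting vertex and a tour of $2(s-1)$ moves.
The number of choices for each $i$ is thus at most
\[
(n+1)^{q_i}(m^2n+1)^{q_{i+1}}\Delta^{2m/t}\le2^{\eps m/2}(m+n)^{O(1)} .
\]
Each run takes time $2^{\eps m/2}(m+n)^{O(1)}$.
\end{proof}

\subsection{Reducing WSP to Cluster Assignment}

Tied edges force users to be equal.
To force users to differ, we use a separate hash function for each constraint.
The functions are chosen by means of the following result.

\begin{theorem}[Linial et al.~\cite{LLSZ}]\label{thm:rect}
Given a finite set $\Phi$, an integer $c\ge1$ and $0<\rho\le1$, one can construct, in time polynomial in $c|\Phi|/\rho$, a subset of $\Phi^c$ that meets every product $\Phi_1\times\dots\times\Phi_c\subseteq\Phi^c$ of size at least $\rho|\Phi|^c$.
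\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By the halving argument in the proof of Theorem~\ref{thm:main}, it suffices to decide satisfiability.
A step outside every scope needs only an authorized user, so we may check and remove such steps.

Name the users by distinct vectors in $\mathbb F_2^{\lceil\log n\rceil}$.
Let $\Phi$ be the set of linear maps from this space to $\mathbb F_2^g$, where $g$ is a constant with $2^g>r^2$.
Then $|\Phi|\le(2n)^g$.
Two distinct users collide under a fraction $2^{-g}$ of these maps.
So, for any set of at most $r$ users, a fraction at least $1-r^22^{-g}$ of the maps are injective on that set.

Apply Theorem~\ref{thm:rect} with $\rho=(1-r^22^{-g})^c$.
We obtain a list of tuples $(\varphi_\gamma)_{\gamma\in C}$ such that, for every plan $\pi$, some tuple has each $\varphi_\gamma$ injective on $\pi(S_\gamma)$.
For $g$ large enough in terms of $r$ and $\eps$, the list is produced in time $2^{\eps c/2}(n+c)^{O(1)}$.

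For each tuple we build an instance of \textsc{Cluster Assignment}.
Its vertices are the pairs $(\gamma,s)$ with $s\in S_\gamma$.
The states of $(\gamma,s)$ are the maps $\chi:S_\gamma\to\mathbb F_2^g$ whose nonempty fibers form a partition accepted by $\gamma$, and
\[
\Lambda((\gamma,s),\chi)=\{u\in U: s\in A(u),\ \varphi_\gamma(u)=\chi(s)\}.
\]
We add states with empty lists so that every vertex has $\sigma=2^{gr}$ states.
There are two kinds of edge.
\begin{itemize}
\item The vertices that belong to one step are joined in a path, whose edges are always tied.
\item Any two vertices $(\gamma,s)$ and $(\gamma,s')$ are joined by an edge.
It is forbidden unless both have the same map $\chi$ as their state.
In that case it is tied if $\chi(s)=\chi(s')$ and free otherwise.
\end{itemize}
The graph has at most $rc$ vertices and maximum degree at most $r+1$.

In a solution, the vertices of one step share a user, and this defines an authorized plan $\pi$.
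The vertices of one constraint $\gamma$ share a state $\chi$.
For $s,s'\in S_\gamma$, the tied edges show that $\chi(s)=\chi(s')$ implies $\pi(s)=\pi(s')$.
The converse holds because $\chi=\varphi_\gamma\circ\pi$ on $S_\gamma$.
Thus $\pi$ induces an accepted partition on every scope and is valid.

In the other direction, let $\pi$ be valid, and take a tuple in which each $\varphi_\gamma$ is injective on $\pi(S_\gamma)$.
Giving $(\gamma,s)$ the state $\varphi_\gamma\circ\pi|_{S_\gamma}$ and the user $\pi(s)$ yields a solution.

We finish by solving each instance using Lemma~\ref{lem:cluster}, with $\eps/(2r)$ in place of $\eps$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Fix $\eps>0$.
The exponents $O(1)$ below depend on the fixed constants.
\begin{enumerate}
\item[(a)] For fixed $r$ and $K$, \wsp\ with at most $Kk$ user-independent constraints of arity at most $r$ can be solved in time $2^{\eps k}(k+n)^{O(1)}$.
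\item[(b)] \wsp\ with constraints $(=,S_1,S_2)$ and $(\ne,S_1,S_2)$ of any arity can be solved in time $2^{\eps M}(k+n+M)^{O(1)}$, where $M$ is the sum of $|S_1|+|S_2|$ over all constraints.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:sparse} with $\eps/K$.

For (b) we use a selection chain, as in~\cite{GKW}.
Given a side $T=\{s_1,\dots,s_p\}$ of a constraint, put $y_1=s_1$ and add steps $y_2,\dots,y_p$ for which every user is authorized.
Add the constraints $(=,\{y_i\},\{y_{i-1},s_i\})$ for $2\le i\le p$.
Given a plan $\pi$ on the original steps, the possible users of $y_p$ are exactly those in $\pi(T)$.
We may therefore replace each original constraint by an equality or inequality between the last steps of its two chains.
The result has at most $M$ constraints, each of arity at most three.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

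For regular constraints with polynomial-time tests, the users contribute only an additive, nearly linear term to the cost of \wsp.
Together with Theorem~\ref{thm:lower}, this settles the deterministic complexity of the problem in the oracle model, up to polylogarithmic factors.
For linearly many user-independent constraints of bounded arity, the base of the exponential can be brought arbitrarily close to $1$.
The constants in the latter result are very large, and it is of theoretical interest only.

\subsection{Related Work}

The closest work is that of Crampton, Gutin and Yeo~\cite{CGY}, who apply the set partitioning algorithm of Bj\"orklund, Husfeldt and Koivisto~\cite{BHK}.
Multiplying the users' polynomials one at a time, using~\cite{BHKK07}, gives the bound $\Ot(2^k(c+n))$, with or without a hierarchy.
We regard that step as routine.
The further gain in Theorems~\ref{thm:main} and~\ref{thm:hier} comes from Lemma~\ref{lem:users}.
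For comparison, take standard constraints and $n=c=2^k$.
Up to polynomial factors, the algorithm of~\cite{CGY} takes time $8^k$, repeated convolution takes $4^k$, and Theorem~\ref{thm:standard} takes $2^k$.
Identity~\eqref{eq:main} is a form of the classical exponential formula; see Scott and Sokal~\cite{SS} for versions concerning graph polynomials.

Gutin, Kratsch and Wahlstr\"om~\cite{GKW} separate $n$ from $2^k$ in another way for well-behaved \emph{intersection-closed} regular constraints, by reducing to at most $k$ users in polynomial time.
They also show that constraints of the form $(=,\{s\},\{s',s''\})$ already rule out a polynomial kernel, unless the polynomial hierarchy collapses.
Our theorems cover these constraints.

General user-independent constraints can be handled in time $2^{k\log k}$ times a polynomial~\cite{CCGGJ}, and the method extends to hierarchies~\cite{CGGJW}.
The lower bounds on running time in~\cite{CGY,CCGGJ,GW} assume the hypotheses refuted in~\cite{Ant,OAI,Gas}.
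Theorem~\ref{thm:lower} needs no hypothesis, but applies only in the oracle model.

The known consequences of those refutations include algorithms for chromatic number that are subexponential in the number of edges~\cite{Gas}, and subexponential algorithms for set cover with sets of sublogarithmic size~\cite{CMZ} (see also~\cite{KKN}).
To our knowledge, they do not cover Theorem~\ref{thm:sparse}, where constraints can bind together large sets of steps that are not known in advance, and one user from an unrestricted population must be authorized for each such set.
Our arrays of set-valued variables with prescribed cardinalities follow an encoding of Koana, Kumabe and Nederlof~\cite{KKN}.
The hashing of users is a variant of color-coding~\cite{AYZ}, and the choice of a lightly populated range of sizes is a standard device in approximation schemes.

\subsection{Future Work}

The main open question is whether the base $2$ can be lowered for arbitrarily many regular constraints of bounded arity.
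That would give an algorithm with base below $2$ for chromatic number, and we know of none; see~\cite{Pratt} for the case of a fixed number of colors.
It would also be interesting to make the degree of the polynomial in Theorem~\ref{thm:sparse} independent of $\eps$, and to determine whether the factor $b$ in Theorem~\ref{thm:hier} is necessary.

\appendix
\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give two adversaries, one for each term.

For the first, two users are authorized for every step and the others for none.
Each constraint $\gamma$ is described by a family $\mathcal E_\gamma$ of nonempty proper subsets of $S$ that is closed under complementation.
It requires every class to belong to $\mathcal E_\gamma$.
If $F\in\mathcal E_\gamma$, then a plan with classes $F$ and $S\setminus F$ satisfies $\gamma$.
So the eligible sets are exactly the members of $\mathcal E_\gamma$, and $\gamma$ is regular.
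The instance is satisfiable exactly when one of the $2^{k-1}-1$ complementary pairs lies in all $c$ families.

An eligibility query reveals at most whether one pair lies in one family.
The adversary answers a new query of this kind positively, unless the pair has already been queried for all the other families, in which case it answers negatively.
Suppose that some combination of a pair and a family is never queried.
Setting all unqueried combinations to ``yes'' gives a satisfiable instance, and setting them all to ``no'' gives an unsatisfiable one.
A correct algorithm therefore makes at least $c(2^{k-1}-1)$ queries.

For the second adversary, every constraint requires a single user to perform all of $S$.
Two users are authorized for complementary nonempty sets of steps.
Whenever the algorithm reads $A(u)$ for another user, the answer is $\emptyset$.
If one of these $n-2$ sets remains unread, it could be $\emptyset$ or $S$, and satisfiability is undetermined.

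One of the two adversaries thus forces $\max\{c(2^{k-1}-1),\,n-2\}=\Omega(2^kc+n)$ queries.
\end{proof}

\end{document}
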